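# Simulation Complexity of Linear Mean-Field Games with Discounted Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many simulator calls are needed to compute an equilibrium of a linear mean-field game, where every agent meets one random partner at each time. The discount factor $\beta$ and the finite action set are fixed, and costs lie in $[0,1]$. The state space is an arbitrary Borel space, and the data are only assumed measurable. The worst case is governed by the *width* $M\ge2$, the number of candidate next states among which the partner can influence the choice. Up to constant factors, the logarithm of the number of calls is $\sum_{t\le\log_{1/\beta}(1/\varepsilon)}\min\{2^t,\log M\}$ for a time-dependent $\varepsilon$-equilibrium. It is $(\log M)/\varepsilon$ for a stationary one whose distribution is $\varepsilon$-invariant in total variation. Hence, at bounded width, polynomially many calls give a time-dependent equilibrium in any dimension, while a stationary equilibrium requires exponentially many. At unbounded width, a bound independent of the state space exists for the first notion and not for the second. The upper bounds reduce the game to a random finite-dimensional fixed-point problem. We bound its size, but do not claim that it can be solved in polynomial time.

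## 1. Introduction

This paper studies the cost of computing equilibria in linear mean-field games. In these discrete-time games, introduced by Saldi [1], the cost and the next state of an agent depend on the state of one partner drawn from the population. As in the classical theory [2, 3], one solves the infinite population game to obtain an approximate Nash equilibrium for many agents.

Passing to the limit removes the number of agents from the problem, but the state space remains. The model of [1] allows any compact Borel state space. Its algorithm needs finite state and action spaces and an invertibility condition on a Jacobian, and the infinite-dimensional problem is left open. Quantization [4] produces a model whose size is exponential in the dimension. Our goal is to decide when the pairwise structure removes the dependence on the state space altogether.

For a single agent, Rust [5] showed that randomization can break the curse of dimensionality. Kearns, Mansour and Ng [6] gave a planner whose cost is independent of the state space, and Beck, Jentzen, Kleinberg and Kruse [7] obtained a cost polynomial in $1/\varepsilon$. The extension of [6] to stochastic games in [8] is exponential in the number of players.

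For mean-field games, available guarantees use contraction [9], monotonicity [10], a finite state space [11], a low-dimensional aggregate [12], or a known model class of bounded complexity [13]. Yardim, Goldman and He [14] proved that finite games are PPAD-complete, even with linear data. To our knowledge, no bound independent of the state space was known for general linear mean-field games. A separation between stationary and time-dependent equilibria was proved in [15] for coarse correlated equilibria of finite Markov games, in the form of PPAD-hardness. The separation proved here concerns simulator calls and is unconditional.

### 1.1. Contributions

In items 1–3, the data are measurable, costs lie in $[0,1]$, and the action set is finite. Constants depend only on $\beta$ and the number of actions. Put $\theta:=1/\log_2(1/\beta)$.

1. Theorem 4.4 builds a finite-dimensional fixed-point problem from simulated data. With probability at least $2/3$, *every* sufficiently accurate solution gives an $\varepsilon$-equilibrium of the original game, so any solver may be used. No continuity, compactness, contraction or monotonicity is needed. The stationary version requires finite width.

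2. Theorem 5.3 shows that the resulting number of calls is optimal, up to a constant factor in the exponent, for every width $M\ge2$. In particular, as $\varepsilon\to0$ the number of calls is as follows.

| | fixed width $M\ge 2$ | unrestricted width |
|---|---|---|
| time-dependent equilibrium | $\varepsilon^{-\Theta(\log M)}$ | $\exp\Theta(\varepsilon^{-\theta})$ |
| stationary equilibrium | $M^{\Theta(1/\varepsilon)}$ | no finite bound |

3. By Proposition 3.1, the time-dependent policy is a $2\varepsilon$-Nash equilibrium of the $N$-agent game once $N$ exceeds a polynomial in $1/\varepsilon$. This threshold is also independent of the state space.

4. Theorem 6.1 shows that the separation persists under the Lipschitz and convexity assumptions of [1]. There, time-dependent equilibria admit a bound independent of the state space. Stationary equilibria can require exponentially many calls in the dimension, even at constant accuracy in Wasserstein distance.

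Several ingredients are borrowed. Lemma 4.2 combines sparsification by sampling [16, 17] with sample compression [18], and Lemma 4.3 adapts the multilevel scheme of [7]. Lemma 2.1 is a form of the known lower bounds for Brouwer fixed points [19, 20], with a construction also in the spirit of [21]. Section 5.1 uses the imitation idea of [22], and the proof of Proposition 3.1 uses ancestor graphs as in [23].

**Notation.** We write $\mathcal P(\mathsf E)$ for the probability measures on $\mathsf E$, and $\|\mu-\nu\|:=\sup_B|\mu(B)-\nu(B)|$. We set $H:=1/(1-\beta)$. Unless stated otherwise, polynomials and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\beta$ and $|\mathsf A|$.

## 2. Preliminary Definitions and Results

For a finite set $\mathsf A$, $Q\in\mathbb R^{\mathsf A}$ and $\tau>0$, let $S_\tau(Q)\in\mathcal P(\mathsf A)$ be proportional to $e^{-Q(a)/\tau}$. Differentiation and the Gibbs variational principle give
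$$\|S_\tau(Q)-S_\tau(Q')\|\le\frac{\max_a|Q(a)-Q'(a)|}{\tau},\qquad \sum_aS_\tau(Q)(a)Q(a)\le\min_aQ(a)+\tau\log|\mathsf A|.\tag{1}$$

Equip $\mathsf C_d:=[-1,1]^d$ with the inner product $\langle u,v\rangle:=\frac1d\sum_iu_iv_i$ and its norm $|\cdot|$.

**Lemma 2.1.** *There are absolute constants $\lambda,c_*,d_0>0$ with the following property. Let $d\ge d_0$, and let a randomized algorithm evaluate an unknown $\lambda$-Lipschitz map $f:\mathsf C_d\to\mathsf C_d$ at most $e^{c_*d}$ times and return a point $u$. Then, for some such $f$, the probability that $|f(u)-u|\le1/400$ is less than $1/4$.*

*Proof.* Let $\rho:=1/100$. Call $v_0,\dots,v_K\in\{\pm1\}^d$ *good* if $|\langle v_i,v_j\rangle|\le\rho$ for $i\ne j$. For a good sequence, let $\gamma$ be the piecewise linear path with $\gamma(j)=v_j$, constant outside $[0,K]$. Let $r(u)$ be the distance from $u$ to this path. If $u$ is within $4\rho$ of the edge $[v_i,v_{i+1}]$, then
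$$\langle u,v_i+v_{i+1}\rangle\ge0.91,\qquad|\langle u,v_j\rangle|\le0.05\quad(j\ne i,i+1).\tag{2}$$
On $\{r<4\rho\}$, put $w_j(u):=(\langle u,v_j\rangle-\frac14)_+$ and $s(u):=\sum_jjw_j(u)/\sum_jw_j(u)$. By (2), $s\in[i,i+1]$ near the $i$th edge, and $s$ is locally Lipschitz with an absolute constant. Therefore
$$f(u):=\begin{cases}\gamma(s+3-3r/\rho),&r\le2\rho,\\(3-r/\rho)\,\gamma(s-3)+(r/\rho-2)\,v_0,&2\rho\le r\le3\rho,\\v_0,&r\ge3\rho\end{cases}$$
is $\lambda$-Lipschitz for an absolute constant $\lambda$.

Suppose that $|f(u)-u|\le\rho/4$. Then $r<3\rho$. Let $[v_i,v_{i+1}]$ be a nearest edge. By (2), $f(u)$ is not a convex combination of the $v_j$ with $j\ne i,i+1$. If $r>\rho/4$, then $f(u)$ lies off the path, which forces the second case with $s>4$. Then $f(u)$ involves only indices $j\le i-2$, a contradiction. So $r\le\rho/4$, and $f(u)=\gamma(\sigma)$ with $\sigma\ge i+2$. This is a contradiction unless $i=K-1$. Hence $\langle u,v_{K-1}+v_K\rangle\ge0.91$.

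Let $f^{(J)}$ be the map built from $v_0,\dots,v_J$, and zero if that sequence is not good. If the whole sequence is good, $J+3\le K$, and $|\langle u,v_j\rangle|\le\rho$ for all $j\ge J$, then $u$ is near no edge with $i\ge J$. In that case $f(u)=f^{(J+3)}(u)$.

For an algorithm with $m$ queries, take $K=4(m+1)$ and draw the $v_j$ independently and uniformly. Answer the $k$th query $u_k$ by $f^{(4k)}(u_k)$, and call the output $u_{m+1}$. Then $u_k$ is independent of the $v_j$ with $j\ge4k-3$. By Hoeffding's inequality, outside an event of probability at most $4K^2e^{-\rho^2d/2}$, the sequence is good and $|\langle u_k,v_j\rangle|\le\rho$ for all these pairs. All answers then agree with $f$, and the output fails. Taking $c_*=\rho^2/8$ completes the proof. ∎

Call the law of $U\in\mathsf C_d$ *balanced* if $\mathbb E|U-\mathbb Ef(U)|\le\xi:=1/(800(2\lambda+1))$. Comparing $U$ with an independent copy gives $\mathbb E|f(U)-U|\le(2\lambda+1)\xi$. So $|f(U)-U|\le1/400$ with probability at least $1/2$, and we obtain the following.

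**Lemma 2.2.** *Let $d\ge d_0$. An algorithm that, for every $\lambda$-Lipschitz $f$, constructs a balanced law with probability at least $2/3$ and then draws one sample from it needs more than $e^{c_*d}$ evaluations of $f$.*

## 3. Linear Mean-field Games

A game consists of a state space $\mathsf X$, an action set $\mathsf A$, a transition kernel $p(\cdot|x,a,z)$, a cost $c(x,a,z)$, an initial law $\mu_0$, and a discount factor $\beta\in(0,1)$. A measure in place of $z$ denotes integration over $z$.

In the $N$-agent game, the initial states are independent with law $\mu_0$. At time $t$, agent $i$ chooses $a_i(t)$. An independent uniform index in $\{1,\dots,N\}$ then selects its partner, whose state is denoted by $z_i(t)$. The agent pays $\beta^tc(x_i(t),a_i(t),z_i(t))$ and moves according to $p(\cdot|x_i(t),a_i(t),z_i(t))$, independently of the other agents.

### 3.1. Infinite Population Limit

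A policy is a sequence $\pi=(\pi_t)$ of kernels from $\mathsf X$ to $\mathsf A$. For one such kernel $\sigma$, put $P^\sigma_\nu(\cdot|x):=\sum_a\sigma(a|x)p(\cdot|x,a,\nu)$. The flow $\boldsymbol\mu^\pi$ of $\pi$ starts at $\mu_0$ and satisfies $\mu^\pi_{t+1}=\mu^\pi_tP^{\pi_t}_{\mu_t^\pi}$. For a flow $\boldsymbol\nu=(\nu_t)$, let $J(\boldsymbol\nu;\pi)$ be the expected discounted cost when $x(0)\sim\nu_0$ and the partners $z(t)\sim\nu_t$ are independent.

**Definition 1.** A policy $\pi$ is an *$\varepsilon$-mean-field equilibrium* ($\varepsilon$-MFE) if
$$J(\boldsymbol\mu^\pi;\pi)\le\inf_{\pi'}J(\boldsymbol\mu^\pi;\pi')+\varepsilon.$$
A pair $(\mu,\sigma)$ is a *stationary $\varepsilon$-MFE* if $\|\mu-\mu P^\sigma_\mu\|\le\varepsilon$ and the policy $(\sigma,\sigma,\dots)$ is $\varepsilon$-optimal for the constant flow $(\mu,\mu,\dots)$.

For $\varepsilon=0$, the second notion is the equilibrium of [1].

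Given a horizon $T$ and a flow $\boldsymbol\nu$, define functions with values in $[0,H]$ by $V_T^{\boldsymbol\nu}:=0$ and
$$Q_t^{\boldsymbol\nu}(x,a):=c(x,a,\nu_t)+\beta\int V^{\boldsymbol\nu}_{t+1}(y)\,p(dy|x,a,\nu_t),\qquad V_t^{\boldsymbol\nu}(x):=\min_aQ_t^{\boldsymbol\nu}(x,a).$$

### 3.2. Assumptions and the Simulator

In Sections 3–5 we assume only the following.

- (a) $\mathsf X$ is a standard Borel space and $2\le|\mathsf A|<\infty$.
- (b) $p$ and $c$ are measurable, and $0\le c\le1$.

**Definition 2.** A game has *width* $M<\infty$ if it is given with measurable kernels $q$ and $\kappa$ such that
$$p(\cdot|x,a,z)=\int_{\mathsf X^M}\sum_{s=1}^M\kappa(s|x,a,\mathbf y,z)\,\delta_{y_s}(\cdot)\;q(d\mathbf y|x,a).$$
Every game has width $M=\infty$.

Thus a *menu* $\mathbf y$ of $M$ successors is drawn without reference to the partner, and the partner affects which one is selected. Width does not restrict the size of $\mathsf X$. For example, an epidemic model has width two if a meeting only decides whether an infection occurs. The infection probability may be any measurable function of two high-dimensional states.

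A *simulator call* samples $\mu_0$ or evaluates $c$ at one point. If $M<\infty$, it may also sample $q(\cdot|x,a)$ or evaluate $\kappa(\cdot|x,a,\mathbf y,z)$. If $M=\infty$, it may instead sample $p(\cdot|x,a,z)$.

As in [6], a policy is represented by a procedure that receives $(t,x)$ and returns an action, using fresh randomness and fresh calls. Let $\mathcal C(\varepsilon,M)$ be the least $C$ for which some randomized algorithm does the following in every game of width $M$:

- it makes at most $C$ calls and returns a procedure that makes at most $C$ calls per use;
- with probability at least $2/3$, this procedure is an $\varepsilon$-MFE.

Define $\mathcal C_{\rm st}(\varepsilon,M)$ in the same way for stationary $\varepsilon$-MFE, with a second such procedure that samples $\mu$. Finally, put
$$T_\varepsilon:=\lfloor\log_{1/\beta}(1/\varepsilon)\rfloor,\qquad\Xi(\varepsilon,M):=\sum_{t=0}^{T_\varepsilon}\min\{2^t,\log_2M\}.$$

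### 3.3. Approximate Equilibrium in the $N$-agent Game

**Proposition 3.1.** *Let $\pi$ be an $\varepsilon$-MFE. If $N$ exceeds a polynomial in $1/\varepsilon$, then $(\pi,\dots,\pi)$ is a $2\varepsilon$-Nash equilibrium, even against deviations that use the history of all agents.*

*Proof.* Let $T\ge1$ be least with $H\beta^T\le\varepsilon/4$, and let $Q_t,V_t$ correspond to $\boldsymbol\mu^\pi$. Put
$$\psi_t(x,a,z):=c(x,a,z)+\beta\int V_{t+1}(y)\,p(dy|x,a,z)-Q_t(x,a).$$
Then $|\psi_t|\le H$, and $\psi_t$ has mean zero when $z\sim\mu_t^\pi$. By telescoping, any strategy of agent 1 costs at least
$$\int V_0\,d\mu_0-\sum_{t<T}\mathbb E|Y_t|,\qquad Y_t:=\frac1N\sum_j\psi_t(x_1(t),a_1(t),x_j(t)).$$
Realize the game with independent noise variables and partner indices. Pathwise, $|Y_t|\le\max_\alpha|Y_t^\alpha|$, where $Y_t^\alpha$ is the value obtained when agent 1 plays the fixed sequence $\alpha\in\mathsf A^{t+1}$.

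Write $\mathbb E(Y_t^\alpha)^2$ as an expectation over two independent uniform indices $j,j'$. Trace agents $1,j,j'$ and their partners back from time $t$. This involves $3\cdot2^t$ indices, and a repetition has probability at most $5\cdot4^t/N$. Given that there is none, $x_1(t),x_j(t),x_{j'}(t)$ are independent, and the last two have law $\mu_t^\pi$. Hence
$$\mathbb E|Y_t|\le H\big(5|\mathsf A|^{t+1}4^t/N\big)^{1/2}.$$

If agent 1 follows $\pi$, the same tracing shows that its expected stage cost at time $t$ is within $2\cdot4^t/N$ of the mean-field value. Its total cost is therefore at most $\int V_0\,d\mu_0+\varepsilon+2H\beta^T+4^T/N$. Since $(4|\mathsf A|)^T$ is polynomial in $1/\varepsilon$, the claim follows. ∎

## 4. Infinite Population Game as a Sampled Fixed-Point Problem

We treat two cases together: the time-dependent case (TD), with $2\le M\le\infty$, and the stationary case (ST), with $2\le M<\infty$.

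Let $\varepsilon\le1$ and $\eta:=\varepsilon/(20H^3)$. Let $T$ be least with $H\beta^T\le\eta$, and put $\tau:=\eta/|\mathsf A|$ and $L:=\lceil1/\eta\rceil$.

- In (TD), let $t_0:=\min\{T,\lceil\log_2\log_2M\rceil\}$. Put $\bar M:=M$ if $t_0<T$, and $\bar M:=1$ otherwise. Set $D:=2^T$ and $W:=2^{T+1}|\mathsf A|^{2^{t_0}}(|\mathsf A|\bar M)^{T-t_0}$.
- In (ST), let $t_0:=0$, $\bar M:=M$, $D:=L$ and $W:=(|\mathsf A|M)^{L+T}$.

Finally, put
$$r:=\frac{\eta}{H2^T},\qquad\delta:=\frac{r\tau}{11HT^2D}.$$
The numbers $|\mathsf A|^T$, $D$, $1/\tau$ and $1/\delta$ are bounded by polynomials in $1/\varepsilon$. Since $T=T_\varepsilon+O(1)$,
$$\log(W/\varepsilon)=O(\Xi(\varepsilon,M))\ \text{ in (TD)},\qquad\log(W/\varepsilon)=O((\log M)/\varepsilon)\ \text{ in (ST)}.\tag{3}$$
It therefore suffices to use a number of calls polynomial in $W/\varepsilon$.

### 4.1. Sampling a Flow

In this section, flows have $T$ components, and $\|\boldsymbol\nu-\boldsymbol\nu'\|:=\sum_{t<T}\|\nu_t-\nu_t'\|$. Let $\pi_t^{\boldsymbol\nu}(\cdot|x):=S_\tau(Q_t^{\boldsymbol\nu}(x,\cdot))$.

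A sample cannot approximate a general flow in total variation. We compare flows only through their effect on an agent at $x$:
$$\begin{aligned}\Delta_t(x;\boldsymbol\nu,\boldsymbol\nu'):={}&\max_a|Q_t^{\boldsymbol\nu}(x,a)-Q_t^{\boldsymbol\nu'}(x,a)|\\&+1_{\{t\ge t_0\}}\max_a\int\|\kappa(\cdot|x,a,\mathbf y,\nu_t)-\kappa(\cdot|x,a,\mathbf y,\nu'_t)\|\,q(d\mathbf y|x,a).\end{aligned}$$
This is a pseudometric on flows, and backward induction gives
$$\Delta_t(x;\boldsymbol\nu,\boldsymbol\nu')\le2H\min\{1,\|\boldsymbol\nu-\boldsymbol\nu'\|\}.\tag{4}$$

**Lemma 4.1.** *Fix $\boldsymbol\nu$. For each $t$, let $\hat\nu_t$ be the average of $m$ random probability measures with mean $\nu_t$, all $mT$ of them independent. Then, for all $t$ and $x$,*
$$\mathbb E\max_a|Q_t^{\hat{\boldsymbol\nu}}(x,a)-Q_t^{\boldsymbol\nu}(x,a)|\le2H|\mathsf A|^T/\sqrt m.$$
*For $t\ge t_0$ and all $x,a,\mathbf y$,*
$$\mathbb E\|\kappa(\cdot|x,a,\mathbf y,\hat\nu_t)-\kappa(\cdot|x,a,\mathbf y,\nu_t)\|\le\sqrt{\bar M/m}.$$
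*In particular, $\mathbb E\Delta_t(x;\hat{\boldsymbol\nu},\boldsymbol\nu)\le c_0/\sqrt m$, where $c_0:=3H|\mathsf A|^T\sqrt{\bar M}$.*

*Proof.* Let $e_t$ be the supremum over $x$ of the first expectation, with $e_T=0$. The difference $Q_t^{\hat{\boldsymbol\nu}}(x,a)-Q_t^{\boldsymbol\nu}(x,a)$ equals
$$\int\Big[c(x,a,z)+\beta\int V_{t+1}^{\boldsymbol\nu}\,dp(\cdot|x,a,z)\Big](\hat\nu_t-\nu_t)(dz)+\beta\int(V_{t+1}^{\hat{\boldsymbol\nu}}-V_{t+1}^{\boldsymbol\nu})\,dp(\cdot|x,a,\hat\nu_t).$$
The first term has mean zero and variance at most $H^2/m$. In the second, $V_{t+1}^{\hat{\boldsymbol\nu}}$ is independent of $\hat\nu_t$, so the mean absolute value is at most $e_{t+1}$. Summing over $a$ gives $e_t\le|\mathsf A|(H/\sqrt m+e_{t+1})$, which implies the first bound.

The variances of the coordinates of $\kappa(\cdot|x,a,\mathbf y,\hat\nu_t)$ sum to at most $1/m$. The second bound follows by the Cauchy–Schwarz inequality. ∎

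### 4.2. Trees and a Uniform Law of Large Numbers

We now simulate data on which every policy can be replayed. A *tree* has a deterministic finite set of nodes, some of which are *end nodes*. Each node $u$ carries a random state $x_u$. A *run* with policy $\pi$ and flow $\boldsymbol\nu$ selects a random end node.

In (TD), a tree of level $0$ is one node with state drawn from $\mu_0$. A tree of level $t+1$ extends a tree $\omega'$ of level $t$. Its run first obtains an end node $u$ of $\omega'$ and draws $a\sim\pi_t(\cdot|x_u)$. The extension and the rest of the run are as follows.

- **Partner step ($t<t_0$).** Take an independent tree $\omega''$ of level $t$. For all end nodes $u$ of $\omega'$, end nodes $v$ of $\omega''$, and actions $a$, create an end node $(u,a,v)$ with state drawn from $p(\cdot|x_u,a,x_v)$. The run obtains $v$ from an independent run on $\omega''$.
- **Menu step ($t\ge t_0$).** For all end nodes $u$ of $\omega'$ and all $a$, draw $\mathbf y\sim q(\cdot|x_u,a)$ and create end nodes $(u,a,s)$ with states $y_s$. The run draws $s\sim\kappa(\cdot|x_u,a,\mathbf y,\nu_t)$.

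Only the new nodes are end nodes of the extended tree.

In (ST), a tree of any level is obtained from one initial node by $L-1$ menu steps, and afterwards all its nodes count as end nodes. A run uses $\pi_0$ and $\nu_0$ at every step. It stops after a number of steps that is uniform on $\{0,\dots,L-1\}$.

In both cases, a tree of level less than $T$ has at most $W$ nodes, and a run chooses at most $D$ actions.

Let $\Gamma(\omega;\boldsymbol\nu)$ be the law of the end node when $\omega$ is run with $\pi^{\boldsymbol\nu}$ and $\boldsymbol\nu$. We also regard a law on nodes as a law on $\mathsf X$. Let $\bar\mu_t(\boldsymbol\nu):=\mathbb E\,\Gamma(\omega;\boldsymbol\nu)\in\mathcal P(\mathsf X)$ for a random tree of level $t$. In (TD),
$$\bar\mu_0=\mu_0,\qquad\bar\mu_{t+1}=\bar\mu_tP^{\pi_t^{\boldsymbol\nu}}_{\bar\mu_t}\ \ (t<t_0),\qquad\bar\mu_{t+1}=\bar\mu_tP^{\pi_t^{\boldsymbol\nu}}_{\nu_t}\ \ (t\ge t_0).\tag{5}$$
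In (ST), for every $t$,
$$\bar\mu_t=\frac1L\sum_{\ell<L}\mu_0\big(P_{\nu_0}^{\pi_0^{\boldsymbol\nu}}\big)^\ell.\tag{6}$$

Couple two runs on the same tree until their first disagreement. Their distance is at most the expected sum, along the first run, of the distances between their choice probabilities. So (1) and Lemma 4.1 give, for every fixed tree,
$$\mathbb E\|\Gamma(\omega;\hat{\boldsymbol\nu})-\Gamma(\omega;\boldsymbol\nu)\|\le\frac{Dc_0}{\tau\sqrt m}.\tag{7}$$

Draw independent trees $\omega_{t,i}$ of level $t$, for $t<T$ and $i\le n$. A *weight vector* $w=(w_{t,i})$ assigns to each tree a law on its end nodes. We use the distance $|w-w'|:=\max_{t,i}\|w_{t,i}-w'_{t,i}\|$. Define
$$\nu_t^w:=\frac1n\sum_iw_{t,i},\qquad\hat\mu_t(\boldsymbol\nu):=\frac1n\sum_i\Gamma(\omega_{t,i};\boldsymbol\nu),$$
$$F(\boldsymbol\nu):=\sum_{t<T}\int\Delta_t\big(x;\hat{\boldsymbol\mu}(\boldsymbol\nu),\bar{\boldsymbol\mu}(\boldsymbol\nu)\big)\,\bar\mu_t(\boldsymbol\nu)(dx).$$
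The equilibrium weights will depend on the trees, and there are more weights than trees. The next lemma shows that they nevertheless cannot overfit.

**Lemma 4.2.** *For some $n$ polynomial in $W/\varepsilon$, with probability at least $5/6$, we have $F(\boldsymbol\nu^w)\le\delta$ for all weight vectors $w$.*

*Proof.* **Step 1: reduction to sparse flows.** By (4),
$$|F(\boldsymbol\nu)-F(\boldsymbol\nu')|\le2HT\|\hat{\boldsymbol\mu}(\boldsymbol\nu)-\hat{\boldsymbol\mu}(\boldsymbol\nu')\|+4HT\|\bar{\boldsymbol\mu}(\boldsymbol\nu)-\bar{\boldsymbol\mu}(\boldsymbol\nu')\|.$$
Fix the trees and $w$. Let $\hat\nu_t$ be the empirical law of $m$ independent draws from $\nu_t^w$, independently over $t$. Apply (7) to the sampled trees and to a fresh tree. This gives
$$\mathbb E|F(\hat{\boldsymbol\nu})-F(\boldsymbol\nu^w)|\le\frac{6HT^2Dc_0}{\tau\sqrt m}\le\frac\delta2\qquad\text{for } m:=\big\lceil(12HT^2Dc_0/(\tau\delta))^2\big\rceil.$$
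It is therefore enough to prove $F\le\delta/2$ for every empirical flow specified by a list of $m$ end nodes at each level.

**Step 2: union bound.** The node sets are deterministic. Hence there are at most $(nW)^{mT}$ lists, all known before the states are drawn. Fix one, and let $\boldsymbol\nu$ be its random flow.

In the definition of $\hat{\boldsymbol\mu}(\boldsymbol\nu)$, replace the at most $mT$ trees named in the list by fresh copies, leaving $\boldsymbol\nu$ unchanged. By (4), the resulting value $F'$ differs from $F(\boldsymbol\nu)$ by at most $2HT^2m/n$. The trees now used are independent of $\boldsymbol\nu$, so Lemma 4.1 gives $\mathbb E[F'\mid\boldsymbol\nu]\le Tc_0/\sqrt n$.

Changing one of these $nT$ trees changes $F'$ by at most $2HT/n$. McDiarmid's inequality yields
$$\mathbb P\big(F'>Tc_0/\sqrt n+\delta/4\big)\le\exp\big(-n\delta^2/(32H^2T^3)\big).$$
Choose $n$ so that $2HT^2m/n+Tc_0/\sqrt n\le\delta/4$ and the right-hand side is at most $\frac16(nW)^{-mT}$. A value polynomial in $W/\varepsilon$ suffices. ∎

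### 4.3. Estimating the Value Functions

Condition on the trees. We need estimates of $Q_t^{\boldsymbol\nu^w}$ whose simulator calls do not depend on $w$.

**Lemma 4.3.** *Given $(t,x)$, a number of calls polynomial in $W/\varepsilon$ produces a random function $w\mapsto\tilde Q_t^w(x,\cdot)\in[0,H]^{\mathsf A}$ such that*
$$\mathbb E\max_a|\tilde Q_t^w(x,a)-Q_t^{\boldsymbol\nu^w}(x,a)|\le\delta\qquad\text{for every }w.$$
*This function is $\Lambda$-Lipschitz in $w$, with a deterministic $\Lambda$ polynomial in $1/\varepsilon$.*

*Proof.* A *draw* at $(t,x,a)$ is a list of states $y_s$ with probabilities $\phi_s^w$.

- For $t\ge t_0$, take $\mathbf y\sim q(\cdot|x,a)$ and $\phi_s^w:=\kappa(s|x,a,\mathbf y,\nu_t^w)$.
- For $t<t_0$, choose $i\le n$ uniformly. For each end node $s$ of $\omega_{t,i}$, take $y_s\sim p(\cdot|x,a,x_s)$ and $\phi_s^w:=w_{t,i}(s)$.

The states do not depend on $w$, the map $w\mapsto\phi^w$ is $1$-Lipschitz, and
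$$\mathbb E\sum_s\phi_s^wg(y_s)=\int g\,dp(\cdot|x,a,\nu_t^w)$$
for bounded measurable $g$. Both a draw and the function $w\mapsto c(x,a,\nu_t^w)$ require $O(nW)$ calls.

Let $K:=\lceil144H^2|\mathsf A|\rceil$. Put $Q_{k,t}:=0$ if $k=0$ or $t=T$, and $V_{k,t}:=\min_aQ_{k,t}$. Otherwise, let $Q_{k,t}(x,a)$ be the projection onto $[0,H]$ of
$$c(x,a,\nu_t^w)+\beta\sum_{l=1}^{k-1}\frac1{K^{k-l}}\sum_{j=1}^{K^{k-l}}\sum_s\phi_s^w\big[V_{l,t+1}(y_s)-V_{l-1,t+1}(y_s)\big].\tag{8}$$
Each pair $(l,j)$ uses its own independent draw and recursive evaluations.

*Error.* Let $e_k$ be the supremum over $w,t,x$ of the $L^2$ norm of $\max_a|Q_{k,t}(x,a)-Q_t^{\boldsymbol\nu^w}(x,a)|$. The expectation of (8) telescopes, so its bias is at most $\beta e_{k-1}$. Each innermost sum has $L^2$ norm at most $e_l+e_{l-1}$. Hence
$$e_k\le\beta e_{k-1}+\sqrt{|\mathsf A|}\sum_{l=1}^{k-1}K^{-(k-l)/2}(e_l+e_{l-1}).$$
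Let $\alpha:=(1+\beta)/2$. We have $e_0\le H$. If $e_l\le H\alpha^l$ for all $l<k$, the right-hand side is at most $H\alpha^{k-1}(\beta+6\sqrt{|\mathsf A|/K})\le H\alpha^k$. We take $\tilde Q_t^w:=Q_{k,t}$ with $k:=\lceil\log_{1/\alpha}(H/\delta)\rceil$.

*Cost.* If all lists had one entry, the number of recursive evaluations would satisfy $N_0=1$ and
$$N_k\le1+|\mathsf A|\sum_{l=1}^{k-1}K^{k-l}(N_l+N_{l-1}).$$
Thus $N_k\le(5|\mathsf A|K)^k$. Time increases along every branch of the recursion, so the actual count is larger by at most the product of the list lengths over $t<T$. This product is at most $W$.

*Continuity.* The Lipschitz constants satisfy $\Lambda_0=0$ and $\Lambda_k\le1+\sum_{l=1}^{k-1}(2H+\Lambda_l+\Lambda_{l-1})$. Hence $\Lambda_k\le H5^k$. ∎

### 4.4. Computing Equilibrium

At each node of each tree, average $I$ independent copies of $\tilde Q$, with the time index that a run uses there. Call the average $\hat Q^w$.

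The weight vectors have a $(\delta/\Lambda)$-net with at most $(3\Lambda/\delta)^{nTW}$ points. By Hoeffding's inequality, for some $I$ polynomial in $W/\varepsilon$, all averages are within $\delta$ of their means on this net with probability at least $5/6$. The averages and their means are $\Lambda$-Lipschitz, so on this event
$$|\hat Q^w-Q^{\boldsymbol\nu^w}|\le4\delta\qquad\text{at all nodes, for all actions and all }w.\tag{9}$$

**Algorithm 1.**

1. Draw the trees $\omega_{t,i}$ and the data defining $\hat Q$.
2. Let $\Phi(w)_{t,i}$ be the law of the end node of a run on $\omega_{t,i}$ with action probabilities $S_\tau(\hat Q^w)$ and flow $\boldsymbol\nu^w$. Find any $w$ with $|\Phi(w)-w|\le\delta$.
3. At $(t,x)$ with $t<T$, let $\tilde\pi$ generate a fresh $\tilde Q_t^w(x,\cdot)$ and draw an action from $S_\tau(\tilde Q_t^w(x,\cdot))$. For $t\ge T$, let it play a fixed action.
4. In (TD), return $\tilde\pi$. In (ST), return $\tilde\pi_0$ and the procedure that samples $\mu:=\frac1L\sum_{\ell<L}\mu_0(P_{\nu_0^w}^{\tilde\pi_0})^\ell$ by simulation.

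The map $\Phi$ is a Lipschitz self-map of a product of simplices, so it has a fixed point by Brouwer's theorem. Step 2 needs no simulator calls, and a grid search always completes it.

**Theorem 4.4.** *Suppose that (a) and (b) hold. With probability at least $2/3$, every $w$ with $|\Phi(w)-w|\le\delta$ yields an $\varepsilon$-MFE in (TD), and a stationary $\varepsilon$-MFE in (ST). The dimension of $w$, the number of calls in Step 1, and the number of calls per use of the output are polynomial in $W/\varepsilon$.*

*Proof.* The counts follow from Lemmas 4.2 and 4.3 and the choice of $I$. Work on the event where Lemma 4.2 and (9) hold, which has probability at least $2/3$. Write $\boldsymbol\nu:=\boldsymbol\nu^w$ and $\bar{\boldsymbol\mu}:=\bar{\boldsymbol\mu}(\boldsymbol\nu)$.

By (1), (9) and coupling, $\|\Phi(w)_{t,i}-\Gamma(\omega_{t,i};\boldsymbol\nu)\|\le4D\delta/\tau$. Hence $\|\boldsymbol\nu-\hat{\boldsymbol\mu}(\boldsymbol\nu)\|\le5TD\delta/\tau$. Lemma 4.2 and (4) then give
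$$\sum_{t<T}\int\Delta_t(x;\boldsymbol\nu,\bar{\boldsymbol\mu})\,\bar\mu_t(dx)\le\delta+10HT^2D\delta/\tau\le r.\tag{10}$$
Also, Lemma 4.3 and (1) give $\|\tilde\pi_t(\cdot|x)-\pi_t^{\boldsymbol\nu}(\cdot|x)\|\le\delta/\tau\le r/D$ for all $x$ and $t<T$.

For any flow $\boldsymbol\mu$, define
$$g_t(x):=\sum_a\tilde\pi_t(a|x)Q_t^{\boldsymbol\mu}(x,a)-V_t^{\boldsymbol\mu}(x)\in[0,H].$$
By (1) and (4),
$$g_t(x)\le\eta+Hr+2\Delta_t(x;\boldsymbol\nu,\bar{\boldsymbol\mu})+4H\|\boldsymbol\mu-\bar{\boldsymbol\mu}\|.$$
Integrate against $\bar\mu_t$, use (10), and then replace $\bar\mu_t$ by $\mu_t$. If $\|\boldsymbol\mu-\bar{\boldsymbol\mu}\|\le2^{T+1}r$, we obtain
$$\int g_t\,d\mu_t\le\eta+3Hr+5H\|\boldsymbol\mu-\bar{\boldsymbol\mu}\|\le14\eta.\tag{11}$$

**Case (TD).** Let $\boldsymbol\mu:=\boldsymbol\mu^{\tilde\pi}$. By (5) and (10), $\|\bar\mu_{t+1}-\bar\mu_tP_{\bar\mu_t}^{\tilde\pi_t}\|\le2r$. The map $\zeta\mapsto\zeta P_\zeta^{\tilde\pi_t}$ is $2$-Lipschitz, so $\|\mu_t-\bar\mu_t\|\le2r(2^t-1)$. Thus (11) applies. Telescoping the Bellman equations gives
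$$J(\boldsymbol\mu;\tilde\pi)-\inf_\pi J(\boldsymbol\mu;\pi)\le H\beta^T+\sum_{t<T}\beta^t\int g_t\,d\mu_t\le15H\eta\le\varepsilon.$$

**Case (ST).** Let $\boldsymbol\mu:=(\mu,\dots,\mu)$, and omit the superscript $\tilde\pi_0$ from $P$. By (6), $\|\mu-\bar\mu_0\|\le L\delta/\tau\le r$, so (11) applies. The sum defining $\mu$ telescopes, which gives $\|\mu-\mu P_{\nu_0}\|\le1/L$. By (10), $\|\mu P_{\nu_0}-\mu P_{\bar\mu_0}\|\le2r$. Finally, $\|\mu P_{\bar\mu_0}-\mu P_\mu\|\le r$. Hence
$$\|\mu-\mu P_\mu\|\le4\eta\le\varepsilon.$$
Let $g\in[0,H]$ be defined like $g_0$, but with the infinite-horizon value functions. Then $g\le g_0+H\beta^T$. The excess cost of $\tilde\pi_0$ equals
$$\sum_{t\ge0}\beta^t\int g\,d(\mu P_\mu^t)\le\sum_{t\ge0}\beta^t(15\eta+4tH\eta)\le19H^3\eta\le\varepsilon.\qquad∎$$

## 5. Matching Lower Bounds

Both constructions hide a $\lambda$-Lipschitz map $f:\mathsf C_d\to\mathsf C_d$ in a game with a known *finite* state space. Every simulator call can be answered with at most one evaluation of $f$. Fix a power of two $G$ with $\sqrt{14/G}\le\xi$.

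### 5.1. Time-dependent Equilibria

**Lemma 5.1.** *For all sufficiently small $\varepsilon$ and all $2\le M\le\infty$, we have $\log\mathcal C(\varepsilon,M)=\Omega(\Xi(\varepsilon,M))$.*

*Proof.* **Step 1: the game.** Map $\mathsf A$ onto $\{\pm1\}$. Let $B,R$ be powers of two with $BR\ge G$. Put $d:=BR/G$, $m:=\log_2(BG)$ and $h:=R+m$.

Consider a table with rows $j\le B$ and columns $\ell=0,\dots,R-1$. Identify its cells with the pairs $(i,g)\in\{1,\dots,d\}\times\{1,\dots,G\}$, and put $\vartheta_g:=-1+2g/G$.

A state contains a clock that stops at $h+1$, a label $j$, the agent's first $R$ actions, and a table with entries in $\{-1,0,1\}$. Zero denotes a blank. Initially, the clock is zero, the label is uniform, and the table is blank. The table changes as follows.

- At time $\ell<R$, the agent writes its action $a_\ell$ in cell $(j,\ell)$.
- At time $\ell+1+k$, for $0\le k<m$, it fills its blanks in column $\ell$ from its partner's column $\ell$. That column is ignored if it has more than $2^k$ nonblank entries, which never happens along a flow. If $B=1$, this copying is omitted.

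Let $u_i(z)$ be the average of the cells $(i,1),\dots,(i,G)$ in the table of $z$. The only cost is paid at time $h$. It equals
$$\frac12+\frac1{4R}\sum_{\ell<R}a_\ell\big(\vartheta_{g(j,\ell)}-f_{i(j,\ell)}(u(z))\big)\in[0,1].$$

At any time, each $k$ concerns at most one column. The accepted column has at most $(2eB/2^k)^{2^k}$ possible values if $2^k\le B$, and at most $3^B$ otherwise. Multiplying over $k$ shows that the game has width at most $2^{c_3B}$, where $c_3:=7+2\log_2G$. For $B=1$, it has width one.

**Step 2: an equilibrium gives a balanced law.** Suppose that $\varepsilon\le\beta^h/(2G^2)$, and let $\pi$ be an $\varepsilon$-MFE. Put $U:=u(z)$ with $z\sim\mu_h^\pi$, and $\bar f:=\mathbb Ef(U)$.

An optimal action for cell $(i,g)$ is $+1$ if $\vartheta_g\le\bar f_i$, and $-1$ otherwise. The average of these signs over $g$ is within $2/G$ of $\bar f_i$. Let $e_{ig}$ be the probability that an agent with the corresponding label chooses the other sign. The equilibrium condition says that
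$$\frac{\beta^h}{2dG}\sum_{i,g}|\vartheta_g-\bar f_i|\,e_{ig}\le\varepsilon.$$
For each $i$, at most one threshold is at distance less than $1/G$ from $\bar f_i$. So the average of the $e_{ig}$ is at most $2/G$.

Column $\ell$ of $z$ is assembled from $2^m=BG$ independent agents at time $\ell+1$. Row $j$ contains the action of the first of them, in a fixed order, that has label $j$. Thus cell $(i,g)$ is blank with probability at most $(1-1/B)^{BG}\le1/G$, and has the wrong sign with probability at most $e_{ig}$. It follows that
$$\mathbb E\,\frac1d\sum_i|U_i-\bar f_i|\le\frac2G+\frac1G+\frac4G,\qquad\mathbb E|U-\bar f|^2\le\frac{14}G.$$
Hence the law of $U$ is balanced.

One sample of $U$ requires at most $2^h$ uses of the policy, or only $R$ uses if $B=1$. Choose a power of two $B_0$ such that $2+\log_2(BG)\le c_*B/(2G)$ for all $B\ge B_0$. Suppose that $d$ is large and that $B=1$ or $B\ge B_0$. Then the number of uses plus one is at most $e^{c_*d/2}$. If the width is at most $M$, Lemma 2.2 gives
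$$\log\mathcal C(\varepsilon,M)\ge c_*BR/(2G).$$

**Step 3: choice of $B$ and $R$.** The condition on $\varepsilon$ reads $R+\log_2B\le T'$, for an integer $T'=T_\varepsilon-O(1)$. Let $b:=\log_2M$. If $b<c_3B_0$, take $B=1$. Otherwise, take the largest power of two $B\le\min\{b/c_3,2^{T'-1}\}$, which is at least $B_0$ for small $\varepsilon$. Let $R$ be the largest power of two not exceeding $T'-\log_2B$.

If $B=2^{T'-1}$, then $\Xi\le2^{T_\varepsilon+1}=O(B)$. Otherwise $b=O(B)$, and
$$\Xi\le B+b\,(T_\varepsilon+1-\log_2B)=O(BR).$$
In both cases $BR=\Omega(\Xi)$. Since $\Xi\ge T_\varepsilon$, the dimension $d$ is large when $\varepsilon$ is small, uniformly in $M$. ∎

### 5.2. Stationary Equilibria

**Lemma 5.2.** *For all sufficiently small $\varepsilon$ and all $2\le M<\infty$, we have $\log\mathcal C_{\rm st}(\varepsilon,M)=\Omega((\log M)/\varepsilon)$. Moreover, $\mathcal C_{\rm st}(\varepsilon,\infty)=\infty$.*

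*Proof.* Let $b:=\lfloor\log_2M\rfloor$, $R:=\lfloor1/(G^2\varepsilon)\rfloor$ and $d:=bR$. Divide the $d$ coordinates into $R$ blocks of length $b$.

A state consists of a pointer $j\in\mathbb Z_{GR}$ and $GR$ words in $\{\pm1\}^b$. Word $j$ belongs to block $j\bmod R$. Let $u(x)\in\mathsf C_d$ be obtained by averaging the $G$ words of each block.

On meeting $z$, an agent overwrites word $j$ with independent signs whose means are the corresponding block of $f(u(z))$. It then increases $j$ by one. Actions have no effect, and costs are zero. This game has width $2^b\le M$.

Suppose that $\|\mu-\mu P_\mu\|\le\varepsilon$, and put $\bar f:=\int f(u(z))\,\mu(dz)$. Under $\mu P_\mu^{GR}$, every word has been overwritten using an independent partner. Each coordinate $u_i$ is then an average of $G$ independent signs with mean $\bar f_i$. Since $\|\mu-\mu P_\mu^{GR}\|\le GR\varepsilon\le1/G$,
$$\int|u(x)-\bar f|\,\mu(dx)\le G^{-1/2}+2/G\le\xi.$$
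So the law of $u(x)$ under $\mu$ is balanced, and Lemma 2.2 gives $2\,\mathcal C_{\rm st}(\varepsilon,M)>e^{c_*bR}$. For $M=\infty$, the integer $b$ can be arbitrarily large. ∎

Combining Theorem 4.4 and (3) with Lemmas 5.1 and 5.2 gives the main result.

**Theorem 5.3.** *Fix $\beta\in(0,1)$ and a finite action set with at least two elements. There are $c_1,c_2,\varepsilon_0>0$, depending only on $\beta$ and $|\mathsf A|$, such that for the games satisfying (a) and (b), all $0<\varepsilon\le\varepsilon_0$, and all $2\le M\le\infty$,*
$$c_1\,\Xi(\varepsilon,M)\le\log\mathcal C(\varepsilon,M)\le c_2\,\Xi(\varepsilon,M),$$
$$c_1\frac{\log M}\varepsilon\le\log\mathcal C_{\rm st}(\varepsilon,M)\le c_2\frac{\log M}\varepsilon.$$
*The lower bounds hold already for finite state spaces.*

## 6. The Lipschitz Model

In [1], $\mathsf X$ is a compact metric space, and $\mathsf A$ is a compact convex subset of a Euclidean space. The cost is Lipschitz. The kernel is Lipschitz in the Wasserstein distance $W_1$, with constants $\mathsf K_1,\mathsf K_2,\mathsf K_3$ in $x,a,z$. The remaining assumptions are strong convexity in the action, Lipschitz bounds on the action gradient, and smallness conditions. When $\mathsf K_2=0$, the smallness conditions reduce to $\beta(\mathsf K_1+\mathsf K_3)<1$.

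We keep $0\le c\le1$ and use the simulator for $M=\infty$.

**Theorem 6.1.**

*(i) Fix $\beta$, the compact set $\mathsf A$, and the Lipschitz constants of $c$ and $p$. For $\varepsilon\le1/2$, a time-dependent $\varepsilon$-MFE can be computed, in the sense of Section 3.2, with $\exp O(\varepsilon^{-\theta}\log(1/\varepsilon))$ calls. The constant depends on the fixed data but not on $\mathsf X$.*

*(ii) For every $\beta$, there is $\varepsilon_1>0$ such that the following holds for all $d\ge d_0$. There is a family of games on $\mathsf C_d$ satisfying assumptions (a)–(e) of [1], with constants independent of $d$. On this family, constructing with probability at least $2/3$ a law $\mu$ with $W_1(\mu,\mu P^\sigma_\mu)\le\varepsilon_1$ for some $\sigma$, and then sampling it once, requires more than $e^{c_*d}$ calls.*

*Proof.* (i) Let $T\ge1$ be least with $H\beta^T\le\varepsilon/4$. By backward induction, for every flow, $V_t$ is Lipschitz in $x$ and $Q_t$ is Lipschitz in $a$, with constants at most $C^T$ for some fixed $C$. Restricting the actions to a net of mesh $\varepsilon/(4HC^T)$ therefore raises the optimal infinite-horizon cost by at most $\varepsilon/2$. So an $\varepsilon/2$-MFE of the restricted game is an $\varepsilon$-MFE of the original game.

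The net has polynomially many points in $1/\varepsilon$. Apply Algorithm 1 to it with $M=\infty$. Then $1/\tau$, $1/\delta$ and $K$ remain polynomial in $1/\varepsilon$, and $\log W=O(\varepsilon^{-\theta}\log(1/\varepsilon))$. The only other factors that are no longer polynomial are $|\mathsf A|^T$ in Lemma 4.1 and $(5|\mathsf A|K)^k$ in Lemma 4.3. Their logarithms are $O(\log^2(1/\varepsilon))$, which proves the bound.

(ii) Choose $\varrho\in(0,1)$ with $\ell:=1+\varrho\lambda<\min\{1/\beta,1.2\}$. Put $g:=(1-\varrho)\,\mathrm{id}+\varrho f$, which is $\ell$-Lipschitz. Let $\mathsf A=[-1,1]$, let $c(x,a,z)=a^2$, and let the next state be $g((x+z)/2)$. Then $\mathsf K_1=\mathsf K_3=\ell/2$ and $\mathsf K_2=0$. The action enters only through $a^2$, so the assumptions of [1] hold.

Suppose that $W_1(\mu,\mu')\le\varepsilon_1$, where $\mu':=\mu P_\mu$. Let $\bar x$ be the mean of $\mu$, and put $v:=\int|x-\bar x|^2\,d\mu$. Independence of $x$ and $z$ gives
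$$\int|y-g(\bar x)|^2\,\mu'(dy)\le\ell^2v/2\le0.72\,v.$$
The integrand is $4$-Lipschitz, and its integral against $\mu$ is at least $v$. Hence $v\le0.72v+4\varepsilon_1$, so $v\le15\varepsilon_1$. Comparing the means of $\mu$ and $\mu'$ gives $|\bar x-g(\bar x)|\le\varepsilon_1+\sqrt v$. Therefore
$$\int|f(x)-x|\,\mu(dx)\le(\varepsilon_1+\sqrt v)/\varrho+(1+\lambda)\sqrt v.$$
For small $\varepsilon_1$, this is at most $1/800$. Markov's inequality and Lemma 2.1 complete the proof. ∎

## 7. Conclusion

We have determined the simulation complexity of discounted linear mean-field games with finitely many actions and bounded measurable data, up to constant factors in the exponent. Time-dependent equilibria always admit a bound independent of the state space, and this bound is polynomial in $1/\varepsilon$ when the width is bounded. Stationary equilibria need exponentially many calls in $1/\varepsilon$ already at width two. They admit no bound independent of the state space in general, even in the Lipschitz model of [1].

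These results count simulator calls, and the exponents depend on $\beta$ and $|\mathsf A|$. The only method given here for solving the sampled problem is exhaustive search, and the hardness results of [14] suggest that no efficient method covers all instances. It remains to identify classes of games whose sampled problem can be solved in polynomial time.
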